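# A Short Proof of the Convergence Rates for Unpenalized Spline Regression under a Working Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A trend observed with correlated errors is often fitted by weighted least squares, with weights taken from the wrong correlation matrix. Wang, Meyer and Opsomer show that the unpenalized fit still has the rate known for independent errors, when the dependence is short-range and the working matrix is non-random and well conditioned. They also show that a shape constraint costs at most a constant factor, provided that the unconstrained fit to the noiseless trend obeys the constraint. We obtain both results from a single one-line inequality of Kantorovich type, without transforming the model or using the theory for independent errors. The proof needs fewer assumptions and gives constants that are best possible in terms of the condition number. It also covers well-conditioned autoregressive working matrices of bounded order that are estimated from the same data.

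## 1 Literature Review

The error of a projection estimator has a part due to noise and a part due to approximation. For independent observations, Huang (1998) bounds the squared error by $O_p(N_n/n+\rho_n^2)$, where $N_n$ is the dimension of the approximating space and $\rho_n$ is its distance from the trend. For regression splines this gives the optimal rate of Stone (1982).

Wang, Meyer and Opsomer (2013), hereafter WMO, extend the bound to correlated errors. Their Theorems 1–3 treat ordinary least squares, weighting by the true correlation matrix, and weighting by a non-random working matrix. The first is proved by an entrywise covariance estimate. The other two are reduced to the unweighted case by a Cholesky transformation, and then transformed back. Their Theorems 5–7 take the same three steps to compare constrained and unconstrained fits, assuming that the noiseless fit obeys the constraints. Meyer (2008, Proposition 2) states such a comparison for independent errors, and Meyer et al. (2018) obtain rates without that assumption.

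Short arguments are known for unweighted fits. Caron et al. (2021, Section 2) write the variance of an orthogonal projection as a trace, and bound it by the dimension times the largest eigenvalue of the error covariance. Bellec (2018, Proposition 2.1) derives an oracle inequality over a convex set from the first-order condition for the minimum. We use the same trace bound and the same first-order condition.

Our other ingredients are also classical. Lemma 1 is a form of the inequality of Kantorovich (1948), and its first step is the device of Diaz and Metcalf (1963). Bloomfield and Watson (1975) use inequalities of this kind to bound the inefficiency of least squares. The bound on the approximation error is a version of the lemma of Céa (1964). Siddiqui (1958) gives the banded form of an inverse autoregressive covariance matrix.

In this article we observe that the estimation bound, the approximation bound and the constrained comparison of WMO are one inequality, applied to three pairs of vectors. The useful choice is to project the noise orthogonally onto the image of the approximating space under the weight matrix. No change of coordinates is then needed, and the three kinds of weights are handled together. We do not consider penalized fits or the auxiliary result of WMO on residual autocovariances (their Theorem 4).

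The estimators are defined in Section 2. The main results, Theorems 1 and 2, are proved in Section 3 from the first-order conditions and Lemma 1, with no cited result. Section 4, which those proofs do not need, discusses sharpness and estimated weights.

## 2 Model Setup and Estimators

Let
$$y=\mu+\varepsilon\in\mathbb R^n,\qquad E\varepsilon=0,\qquad E\varepsilon\varepsilon'=R,$$
where $\mu_i=f(x_i)$ for fixed points $x_i\in[0,1]$, and the error scale is absorbed in $R$. Write $\langle u,v\rangle=u'v/n$ and $\|u\|^2=\langle u,u\rangle$.

Let $G_n\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $N_n$, where $N_n\ge1$. Let $\rho_n$ be any number with
$$\min_{g\in G_n}\|g-\mu\|\le\rho_n .$$
A bound in the supremum norm, as used by WMO, is such a number.

Let $C_n\subseteq G_n$ be nonempty, closed and convex. For shape-restricted splines with basis matrix $B$ and constraint matrix $T$, it is the polyhedral cone $\{B\alpha:T\alpha\ge0\}$.

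The working matrix $S$ is symmetric and positive definite, and need not be related to $R$. Put $W=S^{-1}$, let $a\le b$ be the extreme eigenvalues of $W$, and set
$$\kappa=\frac ba,\qquad K=\frac{(a+b)^2}{4ab}=\frac{(\kappa+1)^2}{4\kappa}.$$
Thus $\kappa$ is the condition number of $S$, and $1\le K\le\kappa$.

The unconstrained fit $\hat\mu$ minimizes $\langle W(y-g),y-g\rangle$ over $g\in G_n$. The constrained fit $\hat\mu^c$ minimizes it over $C_n$. The noiseless fit $\tilde\mu$ is defined like $\hat\mu$, with $\mu$ in place of $y$. Differentiating each criterion along a segment that starts at its minimizer gives
$$\langle Wg,\,y-\hat\mu\rangle=0\qquad\text{for all } g\in G_n,\tag{1}$$
$$\langle Wg,\,\mu-\tilde\mu\rangle=0\qquad\text{for all } g\in G_n,\tag{2}$$
$$\langle W(\hat\mu^c-g),\,y-\hat\mu^c\rangle\ge0\qquad\text{for all } g\in C_n.\tag{3}$$

## 3 Large Sample Theory

### 3.1 Rates of Convergence under a Working Correlation Matrix

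Two conditions turn the finite-sample bounds into rates.

**Condition R.** *The largest eigenvalue $r$ of $R$ is bounded in $n$.*

**Condition S.** *The condition number $\kappa$ of $S$ is bounded in $n$.*

All the bounds come from the following inequality.

**Lemma 1.** *If $\langle Wu,\,v-u\rangle\ge0$, then $\|u\|^2\le K\|v\|^2$.*

*Proof.* We have
$$\|Wu\|^2+ab\|u\|^2\le(a+b)\langle Wu,u\rangle\le(a+b)\langle Wu,v\rangle\le\|Wu\|^2+\tfrac14(a+b)^2\|v\|^2 .$$
The first step holds because $(bI-W)(W-aI)$ is positive semidefinite, the second is the hypothesis, and the third is $\|Wu-\frac12(a+b)v\|^2\ge0$. Cancel $\|Wu\|^2$. □

**Theorem 1.** *If $S$ is non-random, then*
$$E\|\hat\mu-\tilde\mu\|^2\le Kr\,\frac{N_n}{n},\qquad \|\tilde\mu-\mu\|^2\le K\rho_n^2.\tag{4}$$
*Hence, under Conditions R and S, the two squared errors are $O_p(N_n/n)$ and $O(\rho_n^2)$, and*
$$\|\hat\mu-\mu\|^2=O_p(N_n/n+\rho_n^2).\tag{5}$$

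*Proof.* Let $Q$ be the ordinary orthogonal projection onto $V=WG_n$. Take $u=\hat\mu-\tilde\mu\in G_n$ and $v=Q\varepsilon$. Since $Wu\in V$, equations (1) and (2) give
$$\langle Wu,v-u\rangle=\langle Wu,\varepsilon-u\rangle=\langle Wu,y-\hat\mu\rangle-\langle Wu,\mu-\tilde\mu\rangle=0 .$$
Therefore, by Lemma 1,
$$\|\hat\mu-\tilde\mu\|^2\le K\|Q\varepsilon\|^2,\qquad\text{and}\qquad E\|Q\varepsilon\|^2=\frac{\operatorname{tr}(QRQ)}n\le\frac{r\dim V}n.\tag{6}$$
As $\dim V\le N_n$, this is the first bound.

For the second, take $u=\tilde\mu-\mu$ and $v=g-\mu$, where $g$ is the point of $G_n$ nearest to $\mu$. Then $v-u\in G_n$, so $\langle Wu,v-u\rangle=0$ by (2), and Lemma 1 applies again.

The rates follow from Markov's inequality and the triangle inequality. □

**Remark 1.** Theorem 1 contains Theorems 1–3 of WMO, because the hypotheses of each imply Conditions R and S.

- *The case $S=I$.* Here $\kappa=1$. Their Condition 3, summability of the autocovariances, bounds the absolute row sums of $R$, and hence $r$.
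- *The case $S=R$.* Their Condition 4 makes the errors a stationary autoregression, whose spectral density $\varphi$ is continuous and positive. The identity $z'Rz=\int_{-\pi}^{\pi}|\sum_jz_je^{\mathrm ij\omega}|^2\varphi(\omega)\,d\omega$ puts all eigenvalues of $R$ in $[2\pi\min\varphi,\,2\pi\max\varphi]$.
- *General $S=LL'$.* WMO specify in their Section 3.1 that $S$ is non-random. Their A1 and A2 say that $S$ is positive definite, with eigenvalues bounded away from $0$ and $\infty$. Their A3 imposes their Condition 3 on $L^{-1}R(L^{-1})'$, so the eigenvalues of this matrix are at most some constant $M$. Thus $r\le M\lambda_{\max}(S)$.

Their stability condition (Condition 1) and their restriction $\limsup A_n\rho_n<\infty$ are not used. When the errors are a stationary autoregression, Condition R holds already, so A3 can be dropped as well.

### 3.2 Unconstrained Regression Splines

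Let $G_n$ consist of the values at the design points of the $C^{d-1}$ splines of degree $d$, with largest knot spacing $h$. If the knots have bounded mesh ratio, we may take $N_n=O(1/h)$.

Call $f$ *$s$-smooth* if, for some integer $j\ge0$, the derivative $f^{(j)}$ is Hölder continuous with exponent $s-j\in(0,1]$. For $s\le d+1$, such a function is within $O(h^s)$ of a spline of degree $d$ in the supremum norm (de Boor, 2001, Chapter XII). WMO use the same standard fact. Substituting $\rho_n=O(h^s)$ in Theorem 1 gives their Corollary 1.

**Corollary 1.** *Let $S$ be non-random, and let Conditions R and S hold. Let $f$ be $s$-smooth with $s\le d+1$, and let the knots have bounded mesh ratio with $h\asymp n^{-1/(2s+1)}$. Then both bounds in (4) are $O(n^{-2s/(2s+1)})$, and*
$$\|\hat\mu-\mu\|^2=O_p\big(n^{-2s/(2s+1)}\big).$$

### 3.3 Constrained Regression Splines

WMO assume throughout their Section 3.3 that $\tilde\mu\in C_n$. Under this assumption, the comparison of the two fits is a third instance of Lemma 1.

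**Theorem 2.** *For every $y$ and every positive definite $S$ such that $\tilde\mu\in C_n$,*
$$\|\hat\mu^c-\mu\|^2\le K\|\hat\mu-\mu\|^2.\tag{7}$$

*Proof.* Take $u=\hat\mu^c-\mu$ and $v=\hat\mu-\mu$. Using (2), then (1), then (3) with $g=\tilde\mu$,
$$\langle Wu,v-u\rangle=\langle W(\hat\mu^c-\tilde\mu),\,\hat\mu-\hat\mu^c\rangle=\langle W(\hat\mu^c-\tilde\mu),\,y-\hat\mu^c\rangle\ge0 .$$
Apply Lemma 1. □

**Remark 2.** For $S=I$ we have $K=1$, and (7) is Theorem 5 of WMO. Under the hypotheses of their Theorems 6 and 7, $K$ is bounded by Remark 1, so (7) gives those theorems too. Their smoothness and mesh assumptions are not needed. Since (7) is deterministic, $S$ may depend on the data in any way.

The assumption $\tilde\mu\in C_n$ cannot be removed from (7). If it fails and $S=I$, then at $y=\mu$ the fit $\hat\mu=\tilde\mu$ is the unique point of $G_n$ nearest to $\mu$, while $\hat\mu^c$ is another point of $G_n$. The assumption can, however, be removed from the conclusion about rates. This goes beyond WMO and uses a published approximation theorem.

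**Corollary 2.** *Let $S$ be non-random, and let Conditions R and S hold. Let $f\in C^{d+1}[0,1]$ be nondecreasing with $d=2$, or convex with $d=3$, and let $C_n$ be the cone of splines of that shape. If the knots have bounded mesh ratio and $h\asymp n^{-1/(2d+3)}$, then*
$$\|\hat\mu^c-\mu\|^2=O_p\big(n^{-(2d+2)/(2d+3)}\big).$$

*Proof.* For $g\in C_n$, take $u=\hat\mu^c-g$ and $v=Q(y-g)$. Since $Wu\in V$, inequality (3) gives $\langle Wu,v-u\rangle=\langle Wu,y-\hat\mu^c\rangle\ge0$. By Lemma 1,
$$\|\hat\mu^c-g\|\le\sqrt K\,\big(\|Q\varepsilon\|+\|\mu-g\|\big).\tag{8}$$
For all sufficiently small $h$, there is a $C^{d-1}$ spline of degree $d$ on the given knots that has the shape of $f$ and is uniformly within $c_d\,h^{d+1}\|f^{(d+1)}\|_\infty$ of $f$. This is Corollary 2.2 of Kopotun et al. (2008), with their parameters $q=d-1$, $\nu=r=d$, $k=1$, and a uniform coarse partition with spacing of order $h$. Let $g$ be the vector of its values. Then (6) and (8) give $\|\hat\mu^c-\mu\|^2=O_p\big(1/(nh)+h^{2d+2}\big)$. □

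**Remark 3.** The shortest other proof of Theorems 1–3 and 5–7 of WMO that we know is assembled from the work in Section 1. One transforms the data, the subspace and the cone by $S^{-1/2}$, and bounds the transformed covariance. One then applies the trace bound, the Pythagorean identity and the contraction property of convex projections, and converts each bound back to the original norm. Lemma 1 replaces all of these steps except the trace bound, and it improves their constant from $\kappa$ to $K$.

## 4 Sharpness and Estimated Weights

### 4.1 The Constant

No smaller function of $\kappa$ can replace $K$ in either part of (4) or in (7), over the class of subspaces and convex sets allowed in Section 2. To see this, let $n=2$, $R=I$ and $W=\operatorname{diag}(a,b)$, and put
$$g=(\sqrt b,\sqrt a)',\qquad \mu=(\sqrt b,-\sqrt a)',\qquad G_n=\{tg:t\in\mathbb R\},\qquad C_n=\{tg:t\le0\}.$$
Since $g'W\mu=0$, we have $\tilde\mu=0\in C_n$.

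First, $\hat\mu-\tilde\mu=g\,(g'W\varepsilon)/(g'Wg)$, so
$$nE\|\hat\mu-\tilde\mu\|^2=\frac{(g'g)(g'W^2g)}{(g'Wg)^2}=\frac{(a+b)\,ab\,(a+b)}{(2ab)^2}=K .$$
Second, the point of $G_n$ nearest to $\mu$ is $y_0=\frac{b-a}{a+b}\,g$, and $\|\tilde\mu-\mu\|^2=\|\mu\|^2=K\|y_0-\mu\|^2$. Third, at $y=y_0$ we have $\hat\mu=y_0$ and $\hat\mu^c=0$, so (7) is an equality too.

### 4.2 Weights Estimated from the Data

Theorem 1 does not extend to arbitrary data-dependent weights. Let $\mu=0$, let the errors be independent standard normal, and let $G_n$ be the constant vectors. Take $W$ diagonal, with $W_{ii}=2$ if $y_i>0$ and $W_{ii}=1$ otherwise. Then $\kappa\le2$, but the fitted constant $\sum_iW_{ii}y_i/\sum_iW_{ii}$ converges almost surely to $2/(3\sqrt{2\pi})\ne0$.

The procedure of WMO estimates its weights within an autoregressive family. For such weights our proof needs only a larger space $V$.

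**Theorem 3.** *Fix $p$. Let $S$ be a measurable function of the data, each of whose values is the covariance matrix of $n$ consecutive terms of a causal stationary autoregression of order at most $p$. If Condition R holds and $\kappa=O_p(1)$, then (5) holds. So do the displayed rates in Corollaries 1 and 2, under their assumptions on $f$ and the knots.*

*Proof.* The first inequality in (6) and the inequality (8) hold for each sample, whenever $Q$ projects onto a subspace $V\supseteq WG_n$. The second bound in (4) also holds for each sample, and $K=O_p(1)$. By the expectation bound in (6), it suffices to find a non-random such $V$ of dimension $O(N_n)$.

Let $n>2p$, and write the working autoregression as $\sum_{j=0}^p\phi_jZ_{i-j}=e_i$, with $\phi_0=1$ and innovation variance $\tau^2$. The innovations $e_{p+1},\dots,e_n$ are uncorrelated with each other and with $Z_1,\dots,Z_p$. Hence
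$$z'Wz=F(z_1,\dots,z_p)+\tau^{-2}\sum_{i=p+1}^n\Big(\sum_{j=0}^p\phi_jz_{i-j}\Big)^2$$
for a quadratic form $F$. Differentiating in $z_i$ gives
$$(Wz)_i=\tau^{-2}\sum_{j,l=0}^p\phi_j\phi_l\,z_{i+j-l}\qquad\text{for } p<i\le n-p .$$
Let $J_m$ be the matrix with ones where the row and column indices differ by $m$, and zeros elsewhere. Outside its first and last $p$ rows, $W$ thus agrees with a linear combination of $J_0,\dots,J_p$.

Let $V$ be spanned by $J_0G_n,\dots,J_pG_n$ and the first and last $p$ coordinate vectors. This space is non-random, contains $WG_n$ for every value of $S$, and has dimension at most $(p+1)N_n+2p$. □

Neither the selected order nor the estimated coefficients need to converge in Theorem 3, and the true errors need not be autoregressive.
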